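# Three Samples Can Be Polynomially Better than Any Two: Minimax Rates for Learning from Positive, Negative and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When the class prior is known, any two of a positive (P), a negative (N) and an unlabeled (U) sample give an unbiased risk estimator. PNU learning combines these estimators to use unlabeled data without distributional assumptions. However, existing analyses do not show that the combination ever learns at a faster rate than the best pair. In this paper, we show that it can be polynomially faster. For monotone calibration under the logistic loss, with $n_-\le n_+\le n_-^2$ and $n_u\ge n_+$, the minimax excess risk over all distributions is of order $(n_+n_-)^{-1/3}$. No method that discards a sample improves on $\min\{n_-^{-2/3},n_+^{-1/2}\}$. For finite models, we determine the minimax rate for every loss function, and the largest possible gain from the third sample. Our key idea is to clip the loss at a level set by the sample sizes, and to estimate its two parts from different pairs of samples.

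## 1 Introduction

Most semi-supervised methods rely on a link between the input distribution and the labels, such as the cluster or manifold assumption. Sakai, du Plessis, Niu and Sugiyama [1, 2] proposed a method that needs no such link. They average the supervised (PN) risk estimator with the PU or NU estimator [3], and prove that this almost always reduces the variance when unlabeled data are abundant. They expected the combination to improve on each pair of samples.

However, the available theory does not establish this at the level of learning rates. The confidence term in the generalization bound of [1] is affine in the averaging weight, so it is minimized by a single pair. Niu et al. [4] compare the pairs only with one another. Hirose et al. [5] recently found the minimum variance over rewritings with constant coefficients, but their analysis gives no separation in rate. Moreover, for i.i.d. labeled data and the zero-one loss, unlabeled data cannot improve the distribution-free minimax rate of a VC class [6, 7]. The purpose of this paper is to determine what the third sample is worth.

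Our key idea is that the best pair depends on the *decision threshold*. A loss is a mixture of cost-sensitive classification losses, one for each threshold on the class posterior. When negative data are scarce, PU data are best at most thresholds, but PN data are best at thresholds close to one. A learner with three samples can choose the pair separately at each threshold. We prove that doing so is optimal.

- For the logistic loss and monotone decision functions, which is the setting of isotonic calibration [8], we find the minimax rate for all sample sizes (Theorem 1). With $n_-=n$ and $n_+=n_u=n^{4/3}$, the rate is $n^{-7/9}$, while the best pair gives $n^{-2/3}$.
- For finite models and an arbitrary loss, the minimax rate is an explicit modulus of smoothness of the conditional Bayes risk (Theorem 4). The constants do not depend on the loss, and there is no logarithmic gap.
- We determine the largest gain over the best pair that any loss allows in a finite model (Theorem 5).

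The same results show the limits of the phenomenon. It requires unbalanced labeled samples. For worst-case finite models it is absent under the zero-one, ramp, squared and logistic losses, and present under losses whose curvature lies strictly between the last two.

We use several known tools. The decomposition of a loss over thresholds is due to Schervish [9], and Langford and Zadrozny [10] combined threshold classifiers into probability estimates. The closest estimator to ours is that of Hsieh et al. [11], who split the input space by an estimated probability in order to use biased negative data. Supervised isotonic rates appear in [12, 13], and supervised aggregation rates for particular families of losses in [14, 15]. Our finite-model algorithm adapts defensive forecasting [16] and progressive mixtures [14] to three samples. Lemma 3 is a three-sample analogue of the curvature criterion for mixability [17]. Our modulus is of Ditzian–Totik type [18], and our lower bounds use Assouad's method in the loss-dependent form of [14].

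Section 2 sets up the problem, and Section 3 describes the estimator and the algorithms. Section 4 states the results, Section 5 evaluates them for common losses, and Section 6 concludes. Full proofs are in the appendices.

## 2 Background

In this section, we define the minimax problem and view PN, PU and NU learning one threshold at a time.

### 2.1 Problem Settings

Let $p_+$ and $p_-$ be arbitrary distributions on $\mathbb R^d$, and let the class prior $\pi\in(0,1)$ be known. Put
$$\mu_+=\pi p_+,\qquad \mu_-=(1-\pi)p_-,\qquad \mu_u=\mu_++\mu_-.$$
We observe three independent i.i.d. samples, of sizes $n_+,n_-,n_u$, from $p_+,p_-,\mu_u$. At least two of them are nonempty. The *normalized sample sizes* are
$$m_+=n_+/\pi,\qquad m_-=n_-/(1-\pi),\qquad m_u=n_u .$$
For $j\in\{+,-,u\}$, let $\hat\mu_j(A)$ be the number of points of sample $j$ in $A$, divided by $m_j$. It is unbiased for $\mu_j(A)$.

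A *loss* is any pair of measurable functions $\ell_+,\ell_-:\mathbb R\to[0,\infty)$. Margin losses have $\ell_\pm(z)=\ell(\pm z)$. The risk of a decision function $g$ is
$$R(g)=\int\ell_+(g)\,d\mu_++\int\ell_-(g)\,d\mu_-.$$
The minimax excess risk of a model $\mathcal G$ is
$$\mathcal E(\mathcal G;n_+,n_-,n_u)=\inf_{\hat g}\ \sup_{p_+,p_-}\Big\{\mathbb E R(\hat g)-\inf_{g\in\mathcal G}R(g)\Big\}.$$
The supremum is over all distributions for which the last infimum is finite. The learner may randomize and may output a function outside $\mathcal G$. Setting one sample size to zero gives PN, PU or NU learning.

We write $\bar\theta=1-\theta$ and $\pi_0=\min\{\pi,1-\pi\}$, and we set $1/0=\infty$. The letters $c,C$ denote positive universal constants. Unless stated otherwise, $\asymp$ hides factors that depend only on $\pi$.

### 2.2 Losses as Mixtures of Thresholds

The conditional Bayes risk $L(\eta)=\inf_z\{\eta\ell_+(z)+\bar\eta\ell_-(z)\}$ is concave and continuous on $[0,1]$. Subtracting constants from $\ell_\pm$, we assume $L(0)=L(1)=0$. In terms of the measure $\omega=-L''$ on $(0,1)$,
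$$L(\eta)=\int G(\eta,\theta)\,\omega(d\theta),\qquad G(\eta,\theta)=\min\{\eta,\theta\}-\eta\theta. \tag{1}$$
Hence, for $0\le h\le\min\{\theta,\bar\theta\}$,
$$\Delta_hL(\theta):=2L(\theta)-L(\theta-h)-L(\theta+h)=\int(h-|\tau-\theta|)_+\,\omega(d\tau). \tag{2}$$

A density $\omega$ also defines a loss for probability predictions $q$:
$$\ell_+(q)=\int_q^1\bar\theta\,\omega(\theta)\,d\theta,\qquad \ell_-(q)=\int_0^q\theta\,\omega(\theta)\,d\theta. \tag{3}$$
Its conditional risk is minimized at $q=\eta$, with value (1). The logistic loss $\ell(z)=\log(1+e^{-z})$ has this form, with $q=1/(1+e^{-z})$ and $\omega(\theta)=1/(\theta\bar\theta)$. Under (3), the risk of a function $q(x)$ is
$$\int_0^1\big[\bar\theta\pi-\Gamma_\theta(\{q>\theta\})\big]\,\omega(\theta)\,d\theta,\qquad \Gamma_\theta=\bar\theta\mu_+-\theta\mu_-. \tag{4}$$

### 2.3 PN, PU and NU Learning

The signed measure $\Gamma_\theta$ has three unbiased estimators:
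$$\bar\theta\hat\mu_+-\theta\hat\mu_-\ \ (\text{PN}),\qquad \hat\mu_+-\theta\hat\mu_u\ \ (\text{PU}),\qquad \bar\theta\hat\mu_u-\hat\mu_-\ \ (\text{NU}).$$
On a small set where the class posterior equals $\theta$, their variances per unit mass are, to leading order,
$$V_{\rm pn}(\theta)=\frac{\theta\bar\theta^2}{m_+}+\frac{\theta^2\bar\theta}{m_-},\qquad V_{\rm pu}(\theta)=\frac{\theta}{m_+}+\frac{\theta^2}{m_u},\qquad V_{\rm nu}(\theta)=\frac{\bar\theta}{m_-}+\frac{\bar\theta^2}{m_u}.$$

The PNPU estimator of [1] gives a constant weight $\gamma\in[0,1]$ to PN and $1-\gamma$ to PU. Its variance function is at least $\gamma^2V_{\rm pn}+(1-\gamma)^2V_{\rm pu}$. It is therefore at least $V_{\rm pn}/4$ at every threshold, or at least $V_{\rm pu}/4$ at every threshold.

## 3 Learning from PNU Data

In this section, we construct an estimator whose variance function is the pointwise minimum
$$V(\theta)=\min\{V_{\rm pn}(\theta),V_{\rm pu}(\theta),V_{\rm nu}(\theta)\}.$$
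Here and in the appendices we assume $m_+\ge m_-$. The other case follows by exchanging the classes and, for the monotone model, reflecting the input.

### 3.1 The Clipped PNPU Estimator

Since $V_{\rm pn}\le\theta\bar\theta/m_-\le V_{\rm nu}$, we have $V=\min\{V_{\rm pn},V_{\rm pu}\}$ and
$$\frac{\theta\bar\theta}{m_+}\le V(\theta)\le\min\Big\{\frac{\theta\bar\theta}{m_-},\ \frac{\theta}{m_+}+\frac{\theta^2}{\max\{m_-,m_u\}}\Big\}. \tag{5}$$
The quantity
$$\frac{V_{\rm pn}(\theta)-V_{\rm pu}(\theta)}{\theta^2}=\bar\theta\Big(\frac1{m_-}-\frac1{m_+}\Big)-\frac1{m_+}-\frac1{m_u}$$
is nonincreasing in $\theta$. So there is $\theta_0\in[0,1]$ such that $V=V_{\rm pu}$ below $\theta_0$ and $V=V_{\rm pn}$ above it. We take $\theta_0=1$ if $n_-=0$, and $\theta_0=0$ if $n_u=0$.

Let $\hat\Gamma_\theta$ be the PU estimator for $\theta\le\theta_0$ and the PN estimator for $\theta>\theta_0$. For a loss of the form (3), this amounts to clipping $\ell_-$. Define
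$$e_u(q)=\min\{\ell_-(q),\ell_-(\theta_0)\},\qquad e_\pm(q)=\ell_\pm(q)-e_u(q). \tag{6}$$
The risk equals $\sum_j\int e_j(q)\,d\mu_j$, and replacing $\mu_j$ by $\hat\mu_j$ gives an unbiased estimator. The negative sample is used only for the part of $\ell_-$ above the clipping level. The switching point $\theta_0$ depends neither on the loss nor on the observed points.

### 3.2 Algorithms

**Monotone model.** Let $\mathcal G_{\rm mon}$ be the set of nondecreasing functions $\mathbb R\to\mathbb R$, and use the logistic loss. An *upper set* is $\emptyset$, $\mathbb R$, or an open or closed half-line unbounded above.

If $V(\theta)<\min\{\theta,\bar\theta\}^2$, let $\hat A_\theta$ be the smallest upper set maximizing $\hat\Gamma_\theta$. Otherwise, let $\hat A_\theta=\mathbb R$ for $\theta<1/2$ and $\hat A_\theta=\emptyset$ for $\theta\ge1/2$. Output
$$\hat g(x)=\int_0^1\frac{\mathbf 1[x\in\hat A_\theta]-\mathbf 1[\theta<1/2]}{\theta\bar\theta}\,d\theta. \tag{7}$$
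By (5), the integrand vanishes near $0$ and $1$. Thus $\hat g\in\mathcal G_{\rm mon}$.

**Finite models.** Let $\mathcal G=\{g_1,\dots,g_M\}$ with $M\ge2$, and let the loss be arbitrary. Put $H=\log M$ and define
$$h(\theta)=\min\big\{\sqrt{HV(\theta)},\ \theta,\ \bar\theta\big\},\qquad \Omega=\sup_{0<\theta<1}\Delta_{h(\theta)}L(\theta). \tag{8}$$
Suppose $\Omega>0$, and set $\lambda=H/(11\Omega)$.

Lemma 2 below supplies a smoothed loss $\tilde\ell$ of the form (3), and functions $f_i:\mathbb R^d\to[0,1]$ with $\tilde\ell_\pm(f_i)\le\ell_\pm(g_i)$. Let $e_j$ be the clipped components (6) of $\tilde\ell$, and define
$$\psi_j(q,\eta)=\exp\Big(-\frac{\lambda}{m_j}\big(e_j(q)-e_j(\eta)\big)\Big)-1,\qquad F_\pm=m_\pm\psi_\pm+m_u\psi_u.$$
For an empty sample, $e_j=0$ and we set $\psi_j=0$.

Let $n=n_++n_-+n_u$ and $T=\lceil n/8\rceil$. Start with weights $W_i=1$, and repeat the following for $t=1,\dots,T$.

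1. Let $\hat q_t(x)$ be the smallest $\eta\in[0,1]$ at which both $\sum_iW_iF_+(f_i(x),\eta)$ and $\sum_iW_iF_-(f_i(x),\eta)$ are nonpositive.
2. Choose sample $j$ with probability $n_j/n$, and take its next unused point $x$.
3. Multiply each $W_i$ by $1+\psi_j(f_i(x),\hat q_t(x))$.

Take $\hat q_t$ for a uniformly random $t$, or the constant $1/2$ if some sample ran out. Convert it to a decision function by Lemma 2(iii).

## 4 Theoretical Analyses

In this section, we show that both algorithms are minimax optimal, and we quantify the gain over the best pair.

### 4.1 The Logistic Loss and the Monotone Model

Let $m_{\rm med}$ be the median of $m_+,m_-,m_u$, and let $m_{\rm lab}=\min\{m_+,m_-\}$.

**Theorem 1.** *For the logistic loss, let*
$$\varepsilon_*=\min\big\{(m_{\rm lab}\,m_{\rm med})^{-1/3},\ m_{\rm med}^{-1/2}\big\}.$$
*For every $\pi$ and all sample sizes,*
$$c\,\pi_0\,\varepsilon_*\ \le\ \mathcal E(\mathcal G_{\rm mon};n_+,n_-,n_u)\ \le\ C\varepsilon_*.$$
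*The upper bound is attained by (7).*

**Sketch of proof (see Appendix A for the full proof).** The excess risk is at most the integral of the regrets of the sets $\hat A_\theta$. Thresholds at distance about $\delta$ from an endpoint contribute at most $C\min\{\delta,V^{2/3}\delta^{-1/3}\}$, because a margin condition holds on average over thresholds for every distribution. These contributions decay geometrically on both sides of the worst scale. A monotone hypercube at that scale gives the lower bound.

For $n_u\ge n_+\ge n_-\ge1$, the theorem gives the following rates.

| PN | PU | NU | PNU |
|---|---|---|---|
| $n_-^{-2/3}$ | $n_+^{-1/2}$ | $n_-^{-1/2}$ | $\min\{(n_+n_-)^{-1/3},\,n_+^{-1/2}\}$ |

Thus PNU learning is polynomially faster than every method based on two samples whenever $n_+\asymp n_-^{s}$ with $1<s<2$. Further unlabeled data do not help the pairs. Nothing is assumed about the distribution; in particular, the true posterior need not be monotone.

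### 4.2 Arbitrary Losses and Finite Models

Two lemmas justify the second algorithm. Their proofs are in Appendices B and C.

**Lemma 2.** *Suppose $\Omega>0$. There is a bounded density $\tilde\omega\ge0$, with loss $\tilde\ell$ given by (3) and conditional Bayes risk $\tilde L$, such that:*

*(i) $\lambda\tilde\omega V\le1$;*

*(ii) $0\le L-\tilde L\le3\Omega$;*

*(iii) for each $z$ there is $q\in[0,1]$ with $\tilde\ell_\pm(q)\le\ell_\pm(z)$, and for each $q$ there is a random $z$ with $\mathbb E\ell_\pm(z)\le\tilde\ell_\pm(q)+4\Omega$.*

**Lemma 3.** *For all $q,\eta\in[0,1]$,*
$$\eta F_+(q,\eta)+\bar\eta F_-(q,\eta)\le0.$$
*Consequently, Step 1 of the algorithm is well defined.*

Let $\mathcal E_M(n_+,n_-,n_u)$ be the supremum of $\mathcal E(\mathcal G;n_+,n_-,n_u)$ over models with at most $M$ elements. We assume that
$$\text{every nonempty sample has at least } 8\log\big(M(m_++m_-)\big)\text{ points.} \tag{9}$$

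**Theorem 4.** *For every loss, every $\pi$, every $M\ge2$ and all sample sizes satisfying (9),*
$$\frac{\pi_0}{1536}\,\Omega\ \le\ \mathcal E_M(n_+,n_-,n_u)\ \le\ 100\,\Omega.$$

**Sketch of proof (see Appendix D for the full proof).** By Lemma 3, the total weight is a supermartingale. This gives excess risk $O(H/\lambda)=O(\Omega)$. For the lower bound, we move the posterior by $\pm h(\theta)$ on about $\log M$ points, keeping either $\mu_u$ or $\mu_+$ fixed.

The theorem explains the gain as an exchange of a minimum and a supremum. Let $h_{\rm pn},h_{\rm pu},h_{\rm nu}$ be the steps (8) formed from the three variance functions. Then
$$\text{best pair}\ \asymp\ \min_{k}\ \sup_\theta\ \Delta_{h_k(\theta)}L(\theta),\qquad\quad \text{PNU}\ \asymp\ \sup_\theta\ \min_{k}\ \Delta_{h_k(\theta)}L(\theta).$$
If $m_+=m_-$, then $V=V_{\rm pn}$, and unlabeled data change the rate for no loss.

### 4.3 The Largest Possible Gain

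Consider the usual semi-supervised regime $m_u\ge m_+\ge m_->0$, and assume (9). Put
$$a=\frac{\log M}{m_+},\qquad b=\frac{\log M}{m_-},\qquad\text{so that}\quad a\le b\le\frac18.$$

**Theorem 5.** *With the supremum taken over all losses with $L\not\equiv0$,*
$$\sup_{\ell}\ \frac{\min\{\mathcal E_M(n_+,n_-,0),\ \mathcal E_M(n_+,0,n_u),\ \mathcal E_M(0,n_-,n_u)\}}{\mathcal E_M(n_+,n_-,n_u)}\ \asymp\ \min\Big\{\frac ba,\ 1+\frac{\sqrt a}{b}\Big\}.$$

The proof is in Appendix E. For given $b$, the right-hand side is at most of order $b^{-1/3}\asymp(n_-/\log M)^{1/3}$. This order is reached at $a\asymp b^{4/3}$.

## 5 Examples

In this section, we evaluate Theorem 4 in the regime of Section 4.3. Constants may now depend on the loss. The calculations are in Appendix E.

**Table 1:** Minimax rates for finite models.

| Loss | PN | PU | NU | PNU |
|---|---|---|---|---|
| Zero-one, ramp, hinge | $\sqrt b$ | $\sqrt a$ | $\sqrt b$ | $\sqrt a$ |
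| $\omega\asymp(\theta\bar\theta)^{r-1}$, $0\le r\le1$ | $b$ | $a^{(1+r)/2}$ | $b^{(1+r)/2}$ | $\min\{a^rb^{1-r},\,a^{(1+r)/2}\}$ |

The second row covers the logistic loss ($r=0$) and the squared loss ($r=1$). It also covers the losses $(1-z)_+^{1+1/r}$ and the Tsallis losses, whose conditional Bayes risk is proportional to $1-\theta^{1+r}-\bar\theta^{1+r}$.

For $b^2\le a\le b$, unlabeled data replace the effective sample size $n_-$ by the weighted geometric mean $n_+^{r}n_-^{1-r}$. When $0<r<1$ and $a=b^s$ with $1<s<2$, this is polynomially better than every pair.

The separation also holds for norm-bounded linear models, as used in [1]. Fix $d\ge3$, restrict inputs to the unit ball, and take $\mathcal G=\{x\mapsto\langle w,x\rangle:\|w\|\le\sqrt d\}$ with the loss $(1-z)_+^3$. Let $n_+\asymp n_u\asymp n_-^{4/3}$.

- Applying Theorem 4 to an $n_-^{-2}$-net of the weight vectors gives PNU excess risk $O(n_-^{-7/6}\log n_-)$.
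- The lower-bound construction for $M=2$ uses three points, and optimal decisions for this loss lie in $[-1,1]$. It therefore embeds in $\mathcal G$ on three basis vectors. Every pair has excess risk at least of order $1/n_-$.

## 6 Conclusions

We showed that positive, negative and unlabeled data together can give a polynomially faster rate than any two of them, with no assumption on the distribution. We determined the rate for monotone calibration under the logistic loss, and for finite models under every loss. In both cases it is optimal to switch from PU to PN learning at one explicit threshold. Our bounds are in expectation and use a known class prior. High-probability bounds and the effect of estimating the prior remain open.

## A Proof of Theorem 1

### A.1 Upper bound

For real $\theta$, let $A_\theta^*$ maximize $\Gamma_\theta=\mu_+-\theta\mu_u$ over upper sets. A maximizer exists because every sequence of upper sets has a monotone subsequence. Put $r_\theta(A)=\Gamma_\theta(A^*_\theta)-\Gamma_\theta(A)$.

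**Step 1: reduction to thresholds.** Let $\omega(\theta)=1/(\theta\bar\theta)$. Fix $x$, and set
$$q=\frac1{1+e^{-\hat g(x)}},\qquad \varphi(\theta)=\mathbf 1[x\in\hat A_\theta]-\mathbf 1[\theta<q].$$
By (7), $\int\varphi\,\omega=0$. Also $(\theta-q)\varphi(\theta)\ge0$. Hence $\int\theta\varphi\,\omega=-\int\bar\theta\varphi\,\omega\ge0$. By (3), this means
$$\ell_-(\hat g(x))\le\int\theta\,\mathbf 1[x\in\hat A_\theta]\,\omega\,d\theta,\qquad \ell_+(\hat g(x))\le\int\bar\theta\,\mathbf 1[x\notin\hat A_\theta]\,\omega\,d\theta.$$
The superlevel sets of a monotone function are upper sets. Integrating over $x$ and using (4), we obtain
$$R(\hat g)-\inf_{g\in\mathcal G_{\rm mon}}R(g)\le\int_0^1 r_\theta(\hat A_\theta)\,\frac{d\theta}{\theta\bar\theta}. \tag{10}$$

**Step 2: one threshold.** Adding the optimality inequalities at two thresholds shows that $u(\theta)=\mu_u(A^*_\theta)$ is nonincreasing. For $h>0$, put $\xi_h(\theta)=u(\theta-h)-u(\theta+h)$. Then $0\le\xi_h\le1$ and $\int_{\mathbb R}\xi_h\le2h$. We claim that, for $0<h\le\min\{\theta,\bar\theta\}$,
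$$\mathbb E\,r_\theta(\hat A_\theta)\le C\rho_0,\qquad \rho_0=\sqrt{V(\theta)\xi_h(\theta)}+V(\theta)/h. \tag{11}$$

If $V\ge\min\{\theta,\bar\theta\}^2$, the constant classifier $\hat A_\theta$ has regret at most $\min\{\theta,\bar\theta\}\le V/h$. So assume that $\hat A_\theta$ maximizes $\hat\Gamma_\theta$.

For any upper set $A$,
$$\Gamma_\theta(A)=\Gamma_{\theta-h}(A)-h\mu_u(A)\le\Gamma_\theta(A^*_{\theta-h})+h\big(u(\theta-h)-\mu_u(A)\big).$$
Thus $\mu_u(A)\le u(\theta-h)+r_\theta(A)/h$. In the same way, $\mu_u(A)\ge u(\theta+h)-r_\theta(A)/h$.

Suppose $r_\theta(A)\le\rho$. Upper sets are nested, so $D=A\triangle A^*_\theta$ is an interval with $\mu_u(D)\le\xi_h+\rho/h$ and $|\Gamma_\theta(D)|\le\rho$. Therefore
$$\mu_+(D)\le\theta Q,\qquad \mu_-(D)\le\bar\theta Q,\qquad \mu_u(D)\le Q,\qquad\text{where } Q=\xi_h+2\rho/h. \tag{12}$$
These intervals form two nested families, one on each side of the boundary of $A^*_\theta$. The union of each family also satisfies (12).

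We use the DKW inequality [19]: for $N$ i.i.d. points from any distribution on $\mathbb R$, the empirical distribution function satisfies $\mathbb P(\|F_N-F\|_\infty>y)\le2e^{-2Ny^2}$. Let $N(\cdot)$ count the points of one sample, and let $J$ be an interval with $\mathbb EN(J)\le k$. Apply the inequality conditionally on $N(J)$, and add the deviation $|N(J)-\mathbb EN(J)|$. Binomial moment bounds then give
$$\mathbb E\sup_{\text{intervals }D\subseteq J}|N(D)-\mathbb EN(D)|^4\le C(k^2+k). \tag{13}$$

Write $\hat\Gamma_\theta=\sum_jc_jN_j$, summing over the two samples used, and put $k_+=m_+\theta$, $k_-=m_-\bar\theta$, $k_u=m_u$. Directly from the definitions,
$$\sum_jc_j^2k_j=V,\qquad |c_j|k_j\ge\theta\bar\theta\ge h/2.$$
Hence $|c_j|\le2V/h$.

Let $Z(\rho)$ be the supremum of $|(\hat\Gamma_\theta-\Gamma_\theta)(A\triangle A^*_\theta)|$ over upper sets with $r_\theta(A)\le\rho$. By (12), the expected count of sample $j$ in each of the two unions is at most $k_jQ$. For $\rho\ge\rho_0$ we have $VQ\le3\rho\rho_0$, so (13) gives
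$$\mathbb EZ(\rho)^4\le C\big(V^2Q^2+(V/h)^2VQ\big)\le C\rho^2\rho_0^2.$$
If $\rho/2<r_\theta(\hat A_\theta)\le\rho$, then $Z(\rho)>\rho/2$, which has probability at most $C\rho_0^2/\rho^2$. Summing over $\rho=2^i\rho_0$, $i\ge1$, proves (11).

Taking $h=\min\{\theta,\bar\theta\}$ in the case $V<\min\{\theta,\bar\theta\}^2$, and using the direct bound in the other case, also shows that
$$\mathbb E\,r_\theta(\hat A_\theta)\le C\min\{\theta,\bar\theta\}\quad\text{for all }\theta. \tag{14}$$

**Step 3: integration.** For $\delta=1/4,1/8,\dots$, let $B$ be one of the blocks $(\delta,2\delta]$ and $[1-2\delta,1-\delta)$, and put $v=\sup_BV$. On $B$ we have $1/(\theta\bar\theta)\le2/\delta$.

By (14), the block contributes at most $C\delta$ to the expectation of (10). If $v<\delta^2$, take $h=(v\delta)^{1/3}\le\delta$. Then (11) and the Cauchy–Schwarz inequality bound the contribution by $C(\sqrt{vh/\delta}+v/h)$. In all cases it is at most
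$$C\min\{\delta,\ v^{2/3}\delta^{-1/3}\}.$$

Note that $m_{\rm med}=\min\{m_+,\max\{m_-,m_u\}\}\ge\max\{1,m_-\}$. By (5), the left blocks have $v\le4\delta/m_{\rm med}$. Together they contribute at most $Cm_{\rm med}^{-2/3}\le C\varepsilon_*$.

The right blocks have $v\le2\min\{1/m_{\rm med},\delta/m_-\}$. Summing geometric series, they contribute at most
$$C\sum_\delta\min\big\{\delta,\ m_-^{-2/3}\delta^{1/3},\ m_{\rm med}^{-2/3}\delta^{-1/3}\big\}\le C\varepsilon_*.$$

### A.2 A hypercube lemma

The *mass vector* of a point $x$ is $\zeta=(s,t)=(\mu_+(\{x\}),\mu_-(\{x\}))$. For an arbitrary loss, put $L(s,t)=\inf_z\{s\ell_+(z)+t\ell_-(z)\}$. This function is homogeneous of degree one and superadditive. Define
$$J(\zeta,\zeta')=L(\zeta+\zeta')-L(\zeta)-L(\zeta'),$$
$$\mathcal D(\zeta,\zeta')=m_+(\sqrt s-\sqrt{s'})^2+m_-(\sqrt t-\sqrt{t'})^2+m_u(\sqrt{s+t}-\sqrt{s'+t'})^2.$$
We will bound $\mathcal D$ using $(\sqrt y-\sqrt{y'})^2\le(y-y')^2/(y+y')$.

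**Lemma 6.** *Consider distributions on a finite set, indexed by $\sigma\in\{0,1\}^k$, all with prior $\pi$. Suppose that distinct points $x_1,\dots,x_k$ have mass vectors $\zeta_i^{\sigma_i}$. Suppose also that, whenever one bit of $\sigma$ is flipped, the sum of $\mathcal D$ over all points is at most $1/4$. Then for every learner there is a $\sigma$ at which its expected risk exceeds the Bayes risk by at least $\frac14\sum_iJ(\zeta_i^0,\zeta_i^1)$.*

*Proof.* The squared Hellinger distance $\sum(\sqrt P-\sqrt{P'})^2$ is subadditive over independent observations, and it bounds the squared total variation distance. So neighboring laws of the data are within total variation $1/2$.

The excess over the Bayes risk is a sum of nonnegative pointwise terms. For any decision at $x_i$, the terms under $\sigma_i=0$ and $\sigma_i=1$ add up to at least $J(\zeta_i^0,\zeta_i^1)$. Their expectations under the two neighboring laws therefore add up to at least half of this. Average over $\sigma$ and sum over $i$. ∎

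### A.3 Lower bound

Put
$$\kappa=\frac{\pi_0}5,\qquad \delta=\frac14\max\Big\{\frac{m_-}{m_{\rm med}},\ m_{\rm med}^{-1/2}\Big\},\qquad k=\big\lceil(\delta^2m_{\rm med})^{1/3}\big\rceil,\qquad h=\frac\delta{2k}.$$
Then $\delta\le1/4$ and $\delta^2m_{\rm med}\ge1/16$, so $k\le4(\delta^2m_{\rm med})^{1/3}$.

Let $\epsilon=1$ if $m_+\le m_u$, and $\epsilon=0$ otherwise. Define $\zeta(t)=(1-\epsilon t,\ t)$ and $t_i=2\delta-(2i-1)h$. For $i=1,\dots,k$, give the points $2i-1$ and $2i$ the mass vectors
$$\frac\kappa k\,\zeta(t_i+\sigma_ih)\qquad\text{and}\qquad\frac\kappa k\,\zeta(t_i-\sigma_ih).$$
The total mass used in each class is at most $2\kappa$ and does not depend on $\sigma$. Put the remaining negative mass at $0$ and the remaining positive mass at $2k+1$. The arguments of $\zeta$ lie in $[\delta,2\delta]$ and are nonincreasing from left to right. So the posterior is nondecreasing, and $\inf_{\mathcal G_{\rm mon}}R$ is the Bayes risk.

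Flipping one bit gives a total $\mathcal D$ of at most
$$\frac{2\kappa h^2}{k}\Big(\min\{m_+,m_u\}+\frac{m_-}{\delta}\Big)\le\frac{\kappa\delta^2}{2k^3}\cdot5m_{\rm med}\le\frac14.$$

For the logistic loss, $L(s,t)=(s+t)\log(s+t)-s\log s-t\log t$. For either value of $\epsilon$, the second derivative of $t\mapsto L(\zeta(t))$ is at most $-1/(3\delta)$ on $[\delta,2\delta]$. Hence $J(\zeta(t_i),\zeta(t_i-h))\ge h^2/(12\delta)$. Lemma 6, with $x_i=2i$, gives the lower bound
$$\frac{\kappa h^2}{48\delta}=\frac{\kappa\delta}{192k^2}\ge c\,\pi_0\,\delta^{-1/3}m_{\rm med}^{-2/3}\ge c\,\pi_0\,\varepsilon_*.\qquad∎$$

## B Proof of Lemma 2

We first record the intermediate-value argument used in defensive forecasting [16].

**Lemma 7.** *Let $D_\pm$ be continuous on $[0,1]$, with $\eta D_+(\eta)+\bar\eta D_-(\eta)\le0$ for all $\eta$. Then there is a smallest $\eta$ at which both $D_+$ and $D_-$ are nonpositive.*

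*Proof.* If $D_+(0)\le D_-(0)$, then both are nonpositive at $0$. If $D_+(1)\ge D_-(1)$, then both are nonpositive at $1$. Otherwise $D_+=D_-$ at some point, and both are nonpositive there. The set of such points is closed, so it has a smallest element. ∎

If $D_\pm$ are jointly continuous in $\eta$ and some parameters, the smallest solution is lower semicontinuous in the parameters. The selections we make with this lemma are therefore measurable.

**Regularity of the step.** Put $w=\sqrt{HV}$. For each of the three variance functions, dividing by $\theta^2$ gives a nonincreasing function and dividing by $\bar\theta^2$ gives a nondecreasing one. Hence $w/\theta$ and $h/\theta$ are nonincreasing, while $w/\bar\theta$ and $h/\bar\theta$ are nondecreasing. Since $h\le\min\{\theta,\bar\theta\}$, it follows that
$$w(\tau)\le w(\theta)\Big(1+\frac{|\tau-\theta|}{\min\{\theta,\bar\theta\}}\Big),\qquad |h(\tau)-h(\theta)|\le|\tau-\theta|. \tag{15}$$

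**Construction.** Let $I=\{\theta:w(\theta)<\min\{\theta,\bar\theta\}\}$. By (5), $I$ is bounded away from $0$ and $1$. Discard the mass of $\omega$ outside $I$. Spread the mass at each $\theta\in I$ uniformly over $[\theta-h(\theta)/4,\ \theta+h(\theta)/4]$, and call the resulting density $\tilde\omega$.

For $\tau\in(0,1)$, let $S_\tau$ be the set of $\theta\in I$ whose interval contains $\tau$. By (15), each $\theta\in S_\tau$ satisfies
$$\tfrac45h(\tau)\le h(\theta)\le\tfrac43h(\tau),\qquad |\theta-\tau|\le\tfrac13h(\tau).$$
Then (2) gives $\omega(S_\tau)\le3\Omega/(2h(\tau))$.

**(i)** The bounds above give $\tilde\omega(\tau)\le15\Omega/(4h(\tau)^2)$. If $S_\tau$ contains some $\theta$, then $w(\tau)\le\frac54w(\theta)=\frac54h(\theta)\le\frac53h(\tau)$. Thus $\tilde\omega\le11\Omega/(HV)=1/(\lambda V)$. The support of $\tilde\omega$ is compact in $(0,1)$, so $\tilde\omega$ is bounded.

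**(ii)** The discarded thresholds in $(0,1/2]$ form an interval $(0,\theta_*]$ with $h(\theta_*)=\theta_*$. Since $0\le G(\eta,\theta)\le\theta$, they contribute to (1) at most
$$\int_{(0,\theta_*]}\theta\,\omega(d\theta)\le\Delta_{\theta_*}L(\theta_*)\le\Omega.$$
The same holds at the other endpoint.

Now let $\eta\in(0,1)$. As a function of $\theta$, $G(\eta,\theta)$ is affine minus $|\eta-\theta|/2$. Averaging it over the interval around $\theta$ lowers it by an amount in $[0,h(\theta)/16]$, and leaves it unchanged unless $\theta\in S_\eta$. The total decrease is at most $\omega(S_\eta)h(\eta)/12\le\Omega/8$. This proves (ii).

**(iii)** Given $z$, apply Lemma 7 to $D_\pm(q)=\tilde\ell_\pm(q)-\ell_\pm(z)$. Its hypothesis follows from $\tilde L\le L$.

Given $q$, consider the open quadrant of points lying strictly below $(\tilde\ell_+(q)+4\Omega,\ \tilde\ell_-(q)+4\Omega)$. Suppose it missed the convex hull of $\{(\ell_+(z),\ell_-(z)):z\in\mathbb R\}$. A separating line would then give $\eta\in[0,1]$ with
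$$L(\eta)\ge\eta\tilde\ell_+(q)+\bar\eta\tilde\ell_-(q)+4\Omega\ge\tilde L(\eta)+4\Omega,$$
contradicting (ii). So a finite mixture of decisions has the required property. The same mixture works in a neighborhood of $q$. By compactness, finitely many mixtures cover all $q$, which gives a measurable choice. ∎

## C Proof of Lemma 3

By continuity, it suffices to consider $q,\eta\in(0,1)$. Fix $\eta$ and put
$$s(q)=\eta\big(1+\psi_+(q,\eta)\big),\qquad t(q)=\bar\eta\big(1+\psi_-(q,\eta)\big),\qquad u(q)=1+\psi_u(q,\eta).$$
The function $K(q)=\eta F_+(q,\eta)+\bar\eta F_-(q,\eta)$ is absolutely continuous. It satisfies $K(\eta)=0$ and $K'=-\lambda(se_+'+te_-'+ue_u')$ almost everywhere. By (3) and (6),
$$(e_+',e_-',e_u')=\begin{cases}\tilde\omega\cdot(-1,\,0,\,q),&q<\theta_0,\\ \tilde\omega\cdot(-\bar q,\,q,\,0),&q>\theta_0.\end{cases}$$

Define $A=s/(qu)$ and $B=\bar qs/(qt)$. Both equal one at $q=\eta$, and
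$$K'=\begin{cases}\lambda\tilde\omega\,qu\,(A-1),&q<\theta_0,\\ \lambda\tilde\omega\,qt\,(B-1),&q>\theta_0.\end{cases}$$
For $q<\theta_0$, differentiation gives
$$(\log A)'=\frac{\lambda\tilde\omega V_{\rm pu}-1}{q},\qquad (\log B)'=\frac{\lambda\tilde\omega\,q\bar q/m_+-1}{q\bar q}.$$
For $q>\theta_0$, it gives
$$(\log A)'=\frac{\lambda\tilde\omega\,q\bar q/m_+-1}{q},\qquad (\log B)'=\frac{\lambda\tilde\omega V_{\rm pn}-1}{q\bar q}.$$
All four expressions are nonpositive, by Lemma 2(i), the definition of $\theta_0$ and the lower bound in (5).

So $A$ and $B$ are nonincreasing on all of $(0,1)$. It follows that $K'\ge0$ for $q<\eta$ and $K'\le0$ for $q>\eta$. Hence $K\le0$. Step 1 of the algorithm is well defined by Lemma 7, applied to $D_\pm(\eta)=\sum_iW_iF_\pm(f_i(x),\eta)$. ∎

## D Proof of Theorem 4

### D.1 Upper bound

If $\Omega=0$, then $L\equiv0$, and constant decisions have arbitrarily small risk. So assume $\Omega>0$. Let $\tilde R\ge0$ denote the risk under $\tilde\ell$.

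First extend each nonempty sample to an infinite i.i.d. sequence, so that none runs out. Given the past, the expected change of $\sum_iW_i$ in round $t$ is
$$\frac1n\sum_jm_j\int\sum_iW_i\psi_j(f_i,\hat q_t)\,d\mu_j=\frac1n\sum_{y\in\{+,-\}}\int\sum_iW_iF_y(f_i,\hat q_t)\,d\mu_y\le0.$$
Hence the final weights satisfy $\mathbb E\log W_i\le\log\mathbb E\sum_{i'}W_{i'}\le H$.

By unbiasedness of the clipped estimator, the conditional expected change of $\log W_i$ in round $t$ is $(\lambda/n)(\tilde R(\hat q_t)-\tilde R(f_i))$. Therefore, for every $i$,
$$\frac1T\sum_{t=1}^T\mathbb E\tilde R(\hat q_t)-\tilde R(f_i)\le\frac{nH}{\lambda T}\le88\,\Omega.$$

We now account for running out of data. Condition (9) implies $n\ge36$, so $T/n\le1/6$. A nonempty sample $j$ is chosen at least $n_j$ times with probability at most
$$\binom T{n_j}\Big(\frac{n_j}n\Big)^{n_j}\le\Big(\frac e6\Big)^{n_j}\le2^{-n_j}\le\frac1{32m_+}.$$
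By Lemma 2(i) and (5), $\tilde\omega\le m_+/(\lambda\theta\bar\theta)$. So $\tilde R(1/2)\le m_+(\log2)/\lambda\le11\Omega m_+$. Since $\tilde R\ge0$, switching to the constant prediction adds at most $33\Omega/32\le2\Omega$ to the expected risk.

Finally, $\tilde R(f_i)\le R(g_i)$, and converting the prediction to a decision costs at most $4\Omega$. The total is at most $94\,\Omega$.

### D.2 Lower bound

Fix $\theta\in(0,1)$ and put $h=h(\theta)$. We find $\beta_0,\beta_1\in[2/3,2]$ such that
$$\zeta^0=\beta_0(\theta-h,\ \bar\theta+h),\qquad \zeta^1=\beta_1(\theta+h,\ \bar\theta-h)$$
satisfy $\mathcal D(\zeta^0,\zeta^1)\le32H$. We use one of two choices.

*Fixed total mass.* For $\beta_0=\beta_1=1$,
$$\mathcal D\le2h^2\Big(\frac{m_+}\theta+\frac{m_-}{\bar\theta}\Big). \tag{16}$$

*Fixed positive mass.* If $h\le\theta/2$, take $\beta_0=\theta/(\theta-h)$ and $\beta_1=\theta/(\theta+h)$. Then $\zeta^i=(\theta,\beta_i-\theta)$, with $0\le\beta_0-\beta_1\le8h/(3\theta)$ and $\beta_0+\beta_1\ge2$. Hence
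$$\mathcal D\le\frac{4h^2}{\theta^2}\Big(\frac{m_-}{\bar\theta}+m_u\Big). \tag{17}$$

Recall that $h^2\le HV$. There are three cases. Terms belonging to an empty sample vanish and are ignored.

1. Suppose $m_+\theta\le\max\{m_-\bar\theta,m_u\}$. Then $V_{\rm pn}$ or $V_{\rm pu}$ is at most $2\theta/m_+$. Also $V\le\bar\theta/m_-$. So (16) gives $\mathcal D\le6H$.
2. Suppose $m_+\theta>\max\{m_-\bar\theta,m_u\}$ and $h\le\theta/2$. Then $V_{\rm pn}\le2\theta^2\bar\theta/m_-$ and $V_{\rm pu}\le2\theta^2/m_u$. So (17) gives $\mathcal D\le16H$.
3. Suppose $m_+\theta>\max\{m_-\bar\theta,m_u\}$ and $h>\theta/2$. By (5) and (9), $\theta^2/4<HV\le H\theta/m_++\theta^2/8$, so $m_+\theta<8H$. Since $h\le\min\{\theta,\bar\theta\}$, (16) gives $\mathcal D\le2(m_+\theta+m_-\bar\theta)\le32H$.

In every case, superadditivity and homogeneity of $L$ give
$$J(\zeta^0,\zeta^1)\ge\min\{\beta_0,\beta_1\}\,\Delta_hL(\theta)\ge\tfrac23\Delta_hL(\theta).$$

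Let $k=\lfloor\log_2M\rfloor\ge H/2$ and $\kappa=\pi_0/256$. Take $k$ pairs of distinct points $x_i,x_i'$, with mass vectors $(\kappa/k)\zeta^{\sigma_i}$ and $(\kappa/k)\zeta^{1-\sigma_i}$. The total mass used in each class is at most $4\kappa\le\pi_0$ and does not depend on $\sigma$. Put all remaining mass on one further point.

Flipping a bit gives a total $\mathcal D$ of at most $64\kappa H/k\le1/4$. By Lemma 6, every learner exceeds the Bayes risk by at least $\kappa\Delta_hL(\theta)/6$ at some $\sigma$.

For any $\varepsilon>0$, a model of size $2^k\le M$ can contain, for each $\sigma$, a function whose risk is within $\varepsilon$ of the Bayes risk. Letting $\varepsilon\to0$ and taking the supremum over $\theta$ gives $\mathcal E_M\ge\pi_0\Omega/1536$. ∎

## E Proofs of Theorem 5 and Table 1

Condition (9) remains true when one sample is discarded. So Theorem 4 applies to each pair, and it suffices to compare moduli. In the present regime,
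$$a\theta\le HV_{\rm pu}\le2a\theta,\qquad b\bar\theta\le HV_{\rm nu}\le2b\bar\theta,\qquad HV_{\rm pn}=\bar\theta^2(a\theta)+\theta^2(b\bar\theta)\le b\theta\bar\theta.$$
Therefore
$$\tfrac12\min\{a\theta,b\bar\theta\}\le HV(\theta)\le2\min\{a\theta,b\bar\theta\}. \tag{18}$$

**Theorem 5.** Define
$$L_0(\theta)=-\frac{\theta\log\theta}{a}-\frac{\bar\theta\log\bar\theta}{b}.$$
This is the conditional Bayes risk of the loss (3) with $\omega_0=1/(a\theta)+1/(b\bar\theta)$, parametrized by $q=1/(1+e^{-z})$. For $h\le\theta$, the second difference of $\theta\log\theta$ is
$$\theta\sum_{k\ge1}\frac{(h/\theta)^{2k}}{k(2k-1)}\ \in\ \Big[\frac{h^2}\theta,\ \frac{2h^2}\theta\Big].$$
Thus $h^2\omega_0(\theta)\le\Delta_hL_0(\theta)\le2h^2\omega_0(\theta)$. The moduli of $L_0$ are as follows.

- For PNU, the modulus is at most $8$, by (18).
- For PN, it is at most $Cb/a$, since $h^2\le b\theta\bar\theta$. For both PN and NU, it is at least $cb/a$, by taking $\theta=1/2$.
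- For PU, we have $h^2\le2a\theta$ and $h^2/\bar\theta\le h\le\sqrt{2a}$. So the modulus is at most $C(1+\sqrt a/b)$. Taking $\theta=1/2$ and $\bar\theta=\sqrt a/2$ gives a matching lower bound.

This loss proves the lower bound in Theorem 5.

Now take any loss, with PNU modulus $\Omega>0$. Lemma 2(i) and (18) give $\tilde\omega\le22\,\Omega\,\omega_0$. By Lemma 2(ii) and (2), for every $h\le\min\{\theta,\bar\theta\}$,
$$\Delta_hL(\theta)\le6\Omega+\Delta_h\tilde L(\theta)\le\Omega\big(6+22\,\Delta_hL_0(\theta)\big).$$
Inserting the PN and PU steps proves the upper bound. ∎

**Table 1.** For the first row, $\omega$ is a point mass at $1/2$. By (2) and (15), the modulus is a constant multiple of $h(1/2)$, which gives the four entries.

For the second row, put $\delta=\min\{\theta,\bar\theta\}$. Then $\Delta_hL(\theta)\asymp h^2\delta^{r-1}$ for $h\le\delta$. The lower bound comes from the range $|\tau-\theta|\le h/2$ in (2). The upper bound follows from $(h-y)(\delta-y)^{r-1}\le h\delta^{r-1}$ for $0\le y<h$.

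By (18), the thresholds $\theta\le1/2$ contribute at most $Ca$ to the PNU modulus. The others contribute, up to constants,
$$\sup_{0<\delta\le1/2}\ \delta^{r-1}\min\{a,\ b\delta,\ \delta^2\}\ \asymp\ \min\{a^rb^{1-r},\ a^{(1+r)/2}\}\ \ge\ a.$$
This order is attained at $\delta=\frac12\max\{a/b,\sqrt a\}$. Dropping the term $b\delta$ gives the PU entry, and the NU entry is symmetric to it. The PN entry follows from $h^2\le b\theta\bar\theta$, which is tight up to a constant at $\theta=1/2$.

Finally, for the loss $(1-z)_+^{1+1/r}$, direct minimization gives $L=2^{1+1/r}\Phi$, where $\Phi=(\theta^{-r}+\bar\theta^{-r})^{-1/r}\asymp\theta\bar\theta$. Differentiating twice gives
$$-\Phi''=(1+r)\,\Phi^{1+2r}(\theta\bar\theta)^{-2-r}\asymp(\theta\bar\theta)^{r-1}.$$
So this loss belongs to the second row. For the Tsallis losses, $\omega$ is proportional to $\theta^{r-1}+\bar\theta^{r-1}\asymp(\theta\bar\theta)^{r-1}$. ∎
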